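\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,numbers]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\operatorname{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Proof of the Bound on Portfolio Quality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pav's upper bound on the expected signal-noise ratio of a portfolio
estimated from Gaussian returns is proved by one integration by parts in
one real variable, the angle between the estimated and optimal portfolios.
No Cram\'er-Rao inequality or other information bound is invoked. The bias
of the estimator may be arbitrary, and one of the original hypotheses,
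Residual Independence, is not needed. The same argument handles
conditioning information, subspace constraints and hedging constraints.
\end{abstract}

\section{Introduction}

Consider $p$ assets whose returns have mean $\mu$ and positive definite
covariance $\Sigma$. The largest ratio of expected return to risk that a
portfolio can have is
\[
\zeta_* = \sqrt{\mu^\top\Sigma^{-1}\mu},
\]
attained by the Markowitz portfolio $\Sigma^{-1}\mu$. \cite{markowitz}
A manager who has only $n$ observations of the returns must settle for less.
Pav's main theorem says how much less: for Gaussian returns, an estimator
which favors no direction has expected signal-noise ratio at most
\begin{equation}
\label{eqn:bound}
\frac{\sqrt{n}\,\zeta_*^2}{\sqrt{p-1+n\zeta_*^2}}.
\end{equation}

The original proof views the portfolio as an estimate of a point on a
sphere. \cite[Theorem 2.4]{pav} It decomposes the variance of the estimate,
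quotes the matrix Cram\'er-Rao inequality, and computes a Jacobian, a Fisher
information matrix and a trace. The result is a differential inequality,
from which the derivative term is discarded. The Jacobian used there
\cite[Equation 13]{pav} omits the derivative of the bias, so a non-zero
bias calls for a further argument.

Averaging over a prior and integrating by parts is the classical way to deal
with bias, and underlies the van Trees inequality. \cite{vantrees,gill}
Hendriks and Jupp gave versions of the Cram\'er-Rao and van Trees
inequalities, respectively, on manifolds. \cite{hendriks,jupp}
The closest result we know is Wahl's inequality for equivariant models under
a uniform prior. \cite[Proposition 1]{wahl} It was developed for principal
subspaces, but can be specialized to give \eqref{eqn:bound}, as noted in
Section~\ref{sec:discussion}. Its proof symmetrizes the estimator over the
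orthogonal group, bounds finite differences along a family of rotations by
chi-square divergences, and passes to a limit.

In this note we borrow Pav's sphere and the device of a uniform prior. The
simplification comes from holding the data fixed and taking polar
coordinates \emph{about the estimate}. The quantity to be bounded is then
the cosine of the polar angle, and no other coordinate enters the
calculation.

\section{Portfolio signal-noise ratio}
\label{sec:main}

The signal-noise ratio of a non-zero portfolio $\nu$ is
$q(\nu)=\nu^\top\mu/\sqrt{\nu^\top\Sigma\nu}$. An estimator $\hat\nu(X)$ is
a measurable function of the $n\times p$ matrix $X$ of observed returns,
with non-zero values. If $\zeta_*=0$ then $q$ vanishes identically, so take
$\zeta_*>0$. Using symmetric square roots, define the unit vectors
\[
u=\frac{\Sigma^{1/2}\hat\nu(X)}{\norm{\Sigma^{1/2}\hat\nu(X)}},
\qquad
v=\frac{\Sigma^{-1/2}\mu}{\zeta_*},
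\]
and let $\theta\in[0,\pi]$ be the angle between them. Then
$q(\hat\nu(X))=\zeta_*\cos\theta$. We use two of the three assumptions
of \cite{pav}.

\begin{assumption}[Directional Independence]
For some function $c$, and all $\mu\neq0$, we have
$\E[u]=c(\zeta_*^2)\,v+b(\mu,\Sigma)$, where the bias $b$ is orthogonal to
$v$ and otherwise unrestricted.
\end{assumption}

\begin{assumption}[Normal Returns]
The rows of $X$ are independent draws from $\mathcal N(\mu,\Sigma)$.
\end{assumption}

Put $r=\sqrt n\,\zeta_*$. We must show that
$\E[\cos\theta]\le r/\sqrt{p-1+r^2}$. This is trivial for $p=1$, so let
$p\ge2$.

\paragraph{Step 1: randomize the direction.}
Fix $\Sigma$ and $\zeta_*$. By Directional Independence,
$\E[\cos\theta]=c(\zeta_*^2)$ for every $v$. We may therefore draw $v$
uniformly from the unit sphere, and let $\E$ average over both $v$ and $X$.

Let $y=\sqrt n\,\Sigma^{-1/2}\hat\mu$, where $\hat\mu$ is the sample mean.
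Given $v$, we have $y\sim\mathcal N(rv,I)$, and the Gaussian density of $X$
is $h(X)L$, where
\[
L=e^{n\mu^\top\Sigma^{-1}\hat\mu}=e^{r\,y^\top v}
\]
and $h$ does not involve $v$. Let $\chi$ be the length of the component of
$y$ orthogonal to $v$. Given $v$, that component is standard normal in $p-1$
dimensions, so
\begin{equation}
\label{eqn:chi}
\E[\chi^2]=p-1.
\end{equation}
If $X$ is fixed and $v$ moves on the sphere at unit speed, its velocity $v'$
is a unit vector orthogonal to $v$. Since $L'=r\,(y^\top v')L$, this gives
\begin{equation}
\label{eqn:slope}
|L'|\le r\chi L.
\end{equation}

\paragraph{Step 2: integrate by parts.}
Fix $X$, and hence $u$. Write $v=u\cos\theta+w\sin\theta$, with $w$ a unit
vector orthogonal to $u$. In these polar coordinates the uniform measure is
proportional to $\sin^{p-2}\theta\,d\theta\,dw$. For each $w$, the point $v$
moves at unit speed in $\theta$, and $\sin^{p-1}\theta$ vanishes at $0$ and
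$\pi$. Thus, by \eqref{eqn:slope},
\begin{align*}
\int_0^\pi (p-1)\cos\theta\cdot L\sin^{p-2}\theta\,d\theta
&=-\int_0^\pi L'\sin^{p-1}\theta\,d\theta\\
&\le\int_0^\pi r\chi\sin\theta\cdot L\sin^{p-2}\theta\,d\theta.
\end{align*}
Integrate over $w$, and then against $h(X)\,dX$. Fubini's theorem applies,
because $\chi$ is integrable, and yields
\begin{equation}
\label{eqn:key}
(p-1)\E[\cos\theta]\le r\E[\chi\sin\theta].
\end{equation}

\paragraph{Step 3: add $r^2\E[\cos\theta]$ to both sides.}
By the Cauchy-Schwarz inequality in the plane, then Jensen's inequality and
\eqref{eqn:chi},
\begin{equation}
\label{eqn:chain}
\begin{split}
(p-1+r^2)\E[\cos\theta]
&\le r\E[\,r\cos\theta+\chi\sin\theta\,]\\
&\le r\E\sqrt{r^2+\chi^2}\;\le\; r\sqrt{r^2+p-1}.
\end{split}
\end{equation}
Dividing by $p-1+r^2$ completes the proof of Pav's theorem, which we record.

\begin{theorem}
\label{thm:main}
Under Normal Returns and Directional Independence,
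\[
\E\left[q(\hat\nu(X))\right]
\le\frac{\sqrt n\,\zeta_*^2}{\sqrt{p-1+n\zeta_*^2}}.
\]
\end{theorem}

The third assumption of \cite{pav}, Residual Independence, was never used,
nor was any smoothness of $c$, $b$ or $\hat\nu$. Directional Independence
served only to make $v$ uniform. Hence \emph{every} estimator, including the
equal weight portfolio, obeys the bound on average over $v$.

\section{Generalizations}

Steps 2 and 3 use nothing about the model except \eqref{eqn:chi} and
\eqref{eqn:slope}. To obtain the extensions in \cite[Section 5]{pav}, we
check these two facts once more.

\subsection{Conditional portfolio signal-noise ratio}

Suppose we observe $n$ independent, identically distributed pairs
$(f_i,x_i)$. Here $f_i$ is a $k$-vector of features, and given $f_i$ the
return $x_i$ has law $\mathcal N(Bf_i,\Sigma)$. The features may have any
fixed law with finite, positive definite second moment
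$\Gamma=\E[f_if_i^\top]$. This includes the Gaussian features with an
intercept used in \cite{pav}. The rule which holds the portfolio $Nf_i$,
for a non-zero $p\times k$ matrix $N$, is scored by
\[
Q(N)=\frac{\tr(N^\top B\Gamma)}{\sqrt{\tr(N^\top\Sigma N\Gamma)}}.
\]

Let the admissible $N$ form a linear space $\mathcal C$ of dimension
$d\ge1$, depending neither on the data nor on $B$. Give matrices the inner
product $\ip{A}{M}=\tr(A^\top M)$, put
$\mathcal V=\Sigma^{1/2}\,\mathcal C\,\Gamma^{1/2}$, and decompose
\[
\Sigma^{-1/2}B\Gamma^{1/2}=\zeta V+H_0,
\qquad V\in\mathcal V,\quad\norm{V}=1,\quad H_0\perp\mathcal V,
\quad\zeta\ge0.
\]
For non-zero $N\in\mathcal C$ we have $Q(N)=\zeta\cos\theta$, where $\theta$
is the angle between $\Sigma^{1/2}N\Gamma^{1/2}$ and $V$. So $\zeta$ is the
best admissible signal-noise ratio, and again we take it to be positive.
Directional Independence now means that the expected value of $Q$ is
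unchanged when $V$ moves on the unit sphere of $\mathcal V$, the other
parameters being fixed.

\begin{theorem}
\label{thm:general}
If the estimator $\hat N$ takes values in $\mathcal C\setminus\{0\}$ and is
directionally independent, then
\[
\E\bigl[Q(\hat N)\bigr]\le\frac{\sqrt n\,\zeta^2}{\sqrt{d-1+n\zeta^2}}.
\]
Without Directional Independence, the bound holds on average over
uniform~$V$.
\end{theorem}

\begin{proof}
The case $d=1$ is trivial. Otherwise draw $V$ uniformly, put
$r=\sqrt n\,\zeta$, and set
\[
g_i=\Gamma^{-1/2}f_i,\qquad
z_i=\Sigma^{-1/2}x_i-(\zeta V+H_0)g_i,\qquad
S=\frac1{\sqrt n}\sum_i z_ig_i^\top.
\]
Up to a factor free of $V$, the likelihood is
$L=\exp(-\frac12\sum_i\norm{z_i}^2)$, so $L'=r\ip{S}{V'}L$. Let $\chi$ be
the length of the projection of $S$ onto the orthogonal complement of $V$ in
$\mathcal V$. Then \eqref{eqn:slope} holds.

Given $V$, the $z_i$ are standard normal, and independent of each other and
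of the features. For any $A$ with $\norm{A}=1$, therefore,
$\E[\ip{S}{A}^2\mid V]=\E\norm{Ag_1}^2=1$. Summing over an orthonormal basis
of the complement gives $\E[\chi^2]=d-1$. Steps 2 and 3 now apply on the
unit sphere of $\mathcal V$, with $d$ in place of $p$.
\end{proof}

With no constraint, $d=kp$ and $\zeta^2=\tr(B^\top\Sigma^{-1}B\Gamma)$,
which gives the bound of \cite[Theorem 5.2]{pav}.

\subsection{Subspace and hedging constraints}

Suppose the columns of $N$ must lie in the row space of a $p_0\times p$
matrix $J$ of rank $p_0$. Projection onto $\mathcal V$ is then left
multiplication by $\Sigma^{1/2}J^\top(J\Sigma J^\top)^{-1}J\Sigma^{1/2}$, so
$d=kp_0$ and $\zeta^2$ equals
\[
\zeta_J^2=\tr\left(B^\top J^\top(J\Sigma J^\top)^{-1}JB\Gamma\right).
\]
Suppose instead that $N$ must be hedged against the rows of a $p_g\times p$
matrix $G$ of rank $p_g$, meaning $G\Sigma N=0$. Then $\mathcal V$ is the
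orthogonal complement of the space obtained from $J=G$, so $d=k(p-p_g)$ and
$\zeta^2=\zeta_I^2-\zeta_G^2$. These two cases of Theorem~\ref{thm:general}
are the bounds of \cite[Theorems 5.3 and 5.4]{pav}. In both we read
Directional Independence as a condition on the portfolio being scored, which
in the second case is the hedged part of the estimate.

\section{Discussion}
\label{sec:discussion}

The contribution here is the proof, not the inequality. Even the averaged
form of Theorem~\ref{thm:main} can be extracted from Wahl's work. In
\cite[Proposition 1]{wahl}, take the columns of the orthogonal matrix as the
frame, the first column as the target $v$, unit weights, and the rotations
in the coordinate planes $(1,j)$ for $2\le j\le p$. The average squared
error of any estimate of $v$ is then at least $(p-1)/(p-1+r^2)$. The
estimate $cu$, with $c=\E[\cos\theta]$, has error $1-c^2$, and the bound
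follows. The calculus in Step 2 is also familiar: integration by parts
against $\sin^{p-2}\theta$ gives the moment identities of the
von Mises-Fisher distribution. \cite{mardia}

Pav's argument and Wahl's both study how an expectation involving the
estimator responds as the parameter moves in each direction. Here the
estimate stands still, and the only things differentiated are an explicit
exponential and a power of the sine, as functions of one angle. This is why
no Jacobian, information matrix or symmetrization appears, and why no limit
has to be passed through an expectation.

\subsection{Future work}

Two questions are suggested by the proof.
\begin{enumerate}
\item The argument allows the estimator to know $\Sigma$, so the bound
charges nothing for estimating it. Can that cost be included by an equally
short argument?
\item Gaussian returns enter only through \eqref{eqn:chi} and
\eqref{eqn:slope}. What are the best replacements for these when returns are
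heavy tailed or serially dependent?
\end{enumerate}

\end{document}
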